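# MINIMUM PAIRS AND EASY INITIAL STATES IN ZERO-SUM MARKOV GAMES WITH SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum Markov games with a hidden state in a Borel space and with finitely many actions and private signals. Suppose that the transition law is weakly continuous, that the cost is nonnegative, lower semicontinuous and strictly unbounded, and that the minimum average cost $j^*$ is finite. With no recurrence hypothesis, we prove that for *some* initial distribution the game has the uniform value $j^*$, provided the initial state is disclosed to the minimizer. If there are $k<\infty$ states and the maximizer observes everything, this distribution can be taken to be a single state. From that state $j^*$ is also guaranteed along almost every path, and both players have finite-memory $\varepsilon$-optimal strategies. In this case $j^*$ is computable: the discounted and finite horizon programs approach it at the rate of a reciprocal $2^k$-fold iterated logarithm. An example shows that at least $2^{k-1}-k$ logarithms are needed.

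2020 *Mathematics Subject Classification*: 91A15, 90C40, 93E20.

*Key words and phrases*: Markov games with signals, minimum pair, uniform value, sample path average cost, strictly unbounded costs, finite memory.

**1. Introduction.** Average cost control with strictly unbounded costs needs no ergodicity if the initial distribution is optimized together with the policy. For weakly continuous models the resulting minimum $j^*$ is attained by a *minimum pair* [Hernández-Lerma (1993)]. Vega-Amaya (1999) proved that $j^*$ bounds almost every sample path average from below and is the limit of the discounted programs [see also Yu (2020)]. These proofs use invariant occupation measures, and so rely on a single decision maker who sees the state. We ask what remains true when the state is hidden and there is an opponent, and whether the discounted programs then allow one to compute $j^*$.

For a *prescribed* initial state, little remains true. The uniform value exists in finite games with perfect observation [Mertens and Neyman (1981)] and in finite partially observed control problems [Rosenberg *et al.* (2002)]. In games with signals, however, even the discounted values may diverge [Ziliotto (2016)]. Three difficulties persist in *one-sided* games, where the opponent sees everything [Horák *et al.* (2023)]:

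- The uniform value may not exist [Sorin (1984)].
- Finite memory may be useless, as in the Big Match [see Sorin (2002)].
- No algorithm approximates the long-run value, even with no opponent [Madani *et al.* (2003)].

Positive results usually impose ergodicity, Doeblin or revelation conditions [Jaśkiewicz and Nowak (2006), Chatterjee *et al.* (2026), Asadi *et al.* (2026)].

We show that the minimum pair approach avoids these difficulties. Under the continuity, growth and finiteness hypotheses of Vega-Amaya (1999), every game with finite action and signal sets has a uniform value for some initial distribution, when the initial state is disclosed to the minimizer [Theorem 3.3]. Every finite one-sided game has an initial *state* at which none of the three difficulties occurs [Theorems 3.5 and 3.6]. For these games we bound the required horizon by a tower of exponentials whose height is optimal up to a factor tending to 2 [Theorem 4.1]. Since our action and signal sets are finite, the results complement the fully observed Borel theory and do not contain it.

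The closest earlier results are the following. "Easy" initial states of finite, perfectly observed games were found by Tijs and Vrieze (1986) and Thuijsman and Vrieze (1991). Gaubert and Vigeral (2012), extending Kohlberg and Neyman (1981), obtained convergence of the finite horizon values at extremal points of a compact state space. Section 5 is in that spirit, and its choice of record times follows Karlsson (2001). With no opponent, finite-memory $\varepsilon$-optimal policies are due to Yu and Bertsekas (2008) when the value is constant, and to Chatterjee *et al.* (2022) in general. Our block policies resemble theirs, and tracking the set of possible states is a standard device [Chatterjee and Doyen (2014)]. The main new step is Lemma 6.2, which produces such policies against an opponent, with explicit bounds.

Section 2 describes the model, and Section 3 gives the criteria and the main results. Section 4 contains examples. The proofs occupy Sections 5 and 6.

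We write $\mathbf P(E)$ for the set of probability measures on a Borel space $E$. The $d$-fold iterates of $t\mapsto 2^t$ and of $\log_2$ are denoted by $\exp^{(d)}$ and $\log^{(d)}$.

**2. The game model.** The state space $\mathbf X$ is a Borel space. The *controller*, who minimizes, has a finite action set $\mathbf A$ and a finite signal set $\mathbf Y$. The *opponent* has finite action and signal sets $\mathbf B$ and $\mathbf Z$. A continuous map $\zeta$ from $\mathbf X$ to a finite set, possibly constant, gives the part of the state that the opponent sees directly.

At stage $t=0,1,\dots$ the opponent sees $\zeta(x_t)$, and the players choose $a_t$ and $b_t$ simultaneously. The cost $C(x_t,a_t,b_t)$ is incurred but not announced. Then $(x_{t+1},y_t,z_t)$ is drawn from a stochastic kernel $Q(\cdot\,|\,x_t,a_t,b_t)$. The controller is told $y_t$ and the opponent is told $z_t$.

Let $\mathbf H$ be the set of finite words $h=a_0y_0\dots a_{t-1}y_{t-1}$. A *policy* is a map $\delta:\mathbf H\to\mathbf P(\mathbf A)$. The set $\Delta$ of policies is compact and metrizable in the product topology. We write $\delta(a)$ for the probability that the first action is $a$, and $\delta^h(\cdot\,|\,h'):=\delta(\cdot\,|\,hh')$ for the continuation after $h$.

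A *pure strategy* of the opponent assigns an action to each sequence $(\zeta(x_0),b_0,z_0,\dots,\zeta(x_t))$. A *strategy* $\tau$ is a probability measure on the compact set of pure strategies.

A *pair* is a measure $\pi\in\mathbf P(\mathbf X\times\Delta)$, from which the initial state and the policy are drawn. The law of the play is denoted by $P^{\pi,\tau}$, or by $P_x^{\delta,\tau}$ when $\pi$ is concentrated at $(x,\delta)$.

For $\nu\in\mathbf P(\mathbf X)$, let $G(\nu)$ be the game in which $x_0$ has the commonly known law $\nu$ and is disclosed to the controller. His strategies in $G(\nu)$ are the pairs with first marginal $\nu$. When $\nu$ is concentrated at $x$ we write $G(x)$; the initial state is then common knowledge.

ASSUMPTION 2.1. (a) $C$ is nonnegative and lower semicontinuous.

(b) $C$ is strictly unbounded: $\mathbf X_r:=\{x:\min_{a,b}C(x,a,b)\le r\}$ is compact for each $r\geq0$.

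(c) $x\mapsto Q(\cdot\,|\,x,a,b)$ is weakly continuous for all $a,b$.

**3. Average cost criteria and main results.** Put $S_n:=\sum_{t<n}C(x_t,a_t,b_t)$. The worst case finite horizon, discounted and average costs of a pair are

$$L_n(\pi):=\sup_\tau E^{\pi,\tau}S_n,\qquad V_\alpha(\pi):=\sup_\tau E^{\pi,\tau}\sum_{t\ge0}\alpha^tC(x_t,a_t,b_t),\qquad J(\pi):=\limsup_{n\to\infty}\frac{L_n(\pi)}n,$$

where $0<\alpha<1$. For point masses we write $L_n(\delta,x)$ and $J(\delta,x)$. The corresponding minima are

$$u_n:=\inf_\pi L_n(\pi),\qquad m_\alpha:=\inf_\pi V_\alpha(\pi),\qquad j^*:=\inf_\pi J(\pi).$$

ASSUMPTION 3.1. $j^*<\infty$.

DEFINITION 3.2. (a) $\pi$ is a *minimum pair* if $J(\pi)=j^*$.

(b) $G(\nu)$ has the *uniform value* $v$ if, for every $\varepsilon>0$, there are a pair $\pi_\varepsilon$ with marginal $\nu$ and a strategy $\tau_\varepsilon$ such that

$$J(\pi_\varepsilon)\le v+\varepsilon,\qquad \liminf_{n\to\infty}\ \inf_\pi\frac1nE^{\pi,\tau_\varepsilon}S_n\ge v-\varepsilon .$$

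Here the infimum is over pairs with marginal $\nu$. Such $\pi_\varepsilon$ and $\tau_\varepsilon$ are called *$\varepsilon$-optimal*, and *optimal* if the inequalities hold with $\varepsilon=0$.

(c) A policy or strategy has *finite memory* if a finite randomizing automaton implements it. A *block policy of length $n$* is a finite-memory policy whose memory consists of a subset of a finite state space, updated every $n$ stages, and of the word observed since the last update.

The first theorem is proved in Section 5.

THEOREM 3.3. *Suppose that Assumptions* 2.1 *and* 3.1 *hold.*

(a) *There is a minimum pair $\pi^*$ with $L_n(\pi^*)\le nj^*$ for every $n$.*

(b) *We have $u_n/n\le j^*$ and $(1-\alpha)m_\alpha\le j^*$ for all $n$ and $\alpha$, and*

$$j^*=\lim_{n\to\infty}u_n/n=\lim_{\alpha\uparrow1}(1-\alpha)m_\alpha. \tag{1}$$

(c) *There is a strategy $\tau^*$ such that $\liminf_n\inf_\pi n^{-1}E^{\pi,\tau^*}S_n\ge j^*$, the infimum being over all pairs, and*

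$$\liminf_{n\to\infty}S_n/n\ge j^*\qquad P^{\pi,\tau^*}\text{-almost surely, for every pair }\pi. \tag{2}$$

*Consequently, if $\nu^*$ is the first marginal of $\pi^*$, then $G(\nu^*)$ has the uniform value $j^*$, and $\pi^*$ and $\tau^*$ are optimal in it.*

In particular, the theorem applies to every finite zero-sum game with arbitrary signals, after adding a constant to the cost. Stronger conclusions hold for finite one-sided games.

ASSUMPTION 3.4. $\mathbf X$ has $k<\infty$ elements and $0\le C\le1$. The opponent observes everything: $\zeta(x)=x$ and $z_t=(a_t,y_t)$.

This implies Assumptions 2.1 and 3.1. It places no restriction on the transitions or on the controller's signals. We write $q(x',y\,|\,x,a,b)$ for the law of $(x_{t+1},y_t)$, and $p$ for the least positive value of $q$. The next two theorems are proved in Section 6.

THEOREM 3.5. *Under Assumption* 3.4 *there are a state $x^*$ and a policy $\delta^*$ with the following properties.*

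(a) *$J(\delta^*,x^*)=j^*$, so that $G(x^*)$ has the uniform value $j^*$. Moreover,*

$$\limsup_{n\to\infty}S_n/n\le j^*\qquad P_{x^*}^{\delta^*,\tau}\text{-almost surely, for every }\tau. \tag{3}$$

(b) *For every $\varepsilon>0$, both players have finite-memory $\varepsilon$-optimal strategies in $G(x^*)$.*

(c) *The policy $\delta^*$ can be chosen to satisfy* (a) *from every initial state if and only if $\inf_\delta\max_xJ(\delta,x)=j^*$.*

Together, (2) and (3) are the two-player form of sample path optimality. The condition in (c) takes the place of positive Harris recurrence in Vega-Amaya (1999), Theorem 3.6(b).

THEOREM 3.6. *Suppose that Assumption* 3.4 *holds. For $0<\varepsilon\le1$ let*

$$N(\varepsilon):=\exp^{(2^k)}\Big(\frac{2^{k+2}|\mathbf A|}{p\,\varepsilon}\Big).$$

(a) *If $n\ge N(\varepsilon)$ and $(1-\alpha)^{-1}\ge N(\varepsilon)$, then*

$$0\le j^*-u_n/n\le2\varepsilon,\qquad 0\le j^*-(1-\alpha)m_\alpha\le2\varepsilon .$$

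(b) *There are a state $x$ and a block policy $\delta$ of length at most $N(\varepsilon)$ such that $J(\delta,x)\le j^*+\varepsilon$, and $\limsup_nS_n/n\le j^*+\varepsilon$ holds $P_x^{\delta,\tau}$-almost surely for every $\tau$.*

(c) *There is an algorithm which, given such a game with rational data and a rational $\varepsilon>0$, computes $j^*$ to within $\varepsilon$.*

**4. Examples.** The first example illustrates Theorem 3.3. The second shows that the tower in Theorem 3.6 cannot be avoided. The third shows what fails when the opponent is not informed.

EXAMPLE A. Let an inventory level evolve in $[0,\infty)$ by $x_{t+1}=(x_t+a_t-w_t)^+$, with orders in a finite set containing $0$. A competitor chooses $b_t$, which selects one of finitely many atomless laws for the demand $w_t\ge0$. After each period the manager learns only whether $w_t\ge x_t+a_t$, and the competitor learns only $a_t$. Let $C\geq0$ be continuous and tend to infinity with $x$.

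Because the demand has no atoms, dominated convergence gives Assumption 2.1(c). Starting at $0$ and never ordering gives Assumption 3.1. Thus Theorem 3.3 applies.

EXAMPLE B. There is no opponent. Let $k\ge3$ and $\mathbf X=W\cup\{\dagger\}$ with $|W|=k-1$. The set $W$ has $d:=2^{k-1}-k$ subsets with at least two elements. List them as $U_1,\dots,U_d$ in order of nondecreasing size, fix points $r_\ell\in U_\ell$, and put $U_{d+1}:=\{\dagger\}$.

A *jump to level $i$* means that the signal $i$ is emitted and the new state is uniform on $U_i$. All other transitions emit a blank signal. The actions are $\mathrm{wait}_\ell$ and $\mathrm{test}_\ell$ for $\ell\le d$, and they act as follows.

- The state $\dagger$ is absorbing, with blank signals.
- From $x\in W\setminus U_\ell$, both actions cause a jump to level $d+1$.
- From $x\in U_\ell$, the action $\mathrm{wait}_\ell$ leads to $x$ or to $r_\ell$, with probability $1/2$ each.
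- From $x\in U_\ell$, the action $\mathrm{test}_\ell$ causes a jump to level $1$ if $x=r_\ell$, and to level $\ell+1$ otherwise.

A test made in $W$ costs $0$, and every other stage costs $1$. Here $p=1/(k-1)$ and $|\mathbf A|=2d$.

THEOREM 4.1. *In this model $j^*=1$. If $m\ge1$ is an integer, $n\le\exp^{(d)}(m)$ and $2\le(1-\alpha)^{-1}\le\exp^{(d)}(m)$, then*

$$j^*-\frac{u_n}n\ge\frac1{8(m+5)},\qquad j^*-(1-\alpha)m_\alpha\ge\frac1{32(m+5)}.$$

Thus the error $j^*-u_n/n$ is always $O(1/\log^{(2^k)}n)$ under Assumption 3.4, but need not be $o(1/\log^{(2^{k-1}-k)}n)$.

*Proof.* With no opponent, $u_n$ is attained by a nonrandomized policy. Let $R_\ell(n)$ be the largest expected number of jumps to level $\ell$ in $n$ stages, over such policies and all initial states. Every stage of cost $0$ is a jump, so $n-u_n\le\sum_\ell R_\ell(n)$. Also $R_{d+1}(n)\le1$.

Fix $\ell\le d$ and $m\geq1$. After a jump to level $\ell$, the policy prescribes a definite sequence of actions for as long as the signals stay blank. Call the jump *quick* if the first $m$ of these actions include a test. At most $n/m+1$ of the jumps to level $\ell$ in $n$ stages are not quick.

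Consider a quick jump, and let $\mathrm{test}_i$ be the first test prescribed after it. Choose $x\in U_\ell\setminus U_i$ if this set is nonempty. Otherwise $U_\ell\subset U_i$, so $i\ge\ell$, and we choose $x\in U_\ell\setminus\{r_i\}$. With probability at least $2^{-m}/k$, the state lands at $x$ and stays there until the next jump. That jump occurs within $m$ stages and goes to a level above $\ell$. Hence

$$R_\ell(n)\le n/m+1+k2^m\sum_{i>\ell}R_i(n+m).$$

Since $m$ is arbitrary, downward induction gives $R_\ell(n)=o(n)$ for all $\ell$. By (1), $j^*=1$.

For the lower bounds, put $t_1:=m$ and $t_{\ell+1}:=2^{t_\ell}$. Start at $r_1$ with $\mathrm{test}_1$. After each jump to a level $\ell\le d$, play $\mathrm{wait}_\ell$ for $t_\ell$ stages and then $\mathrm{test}_\ell$. This test leads to level $\ell+1$ with probability at most $1/t_{\ell+1}$.

A *cycle* runs from a jump to level $1$ until the next jump to level $1$ or $d+1$. It contains a stage of cost $0$, and it ends at $\dagger$ with probability at most $1/t_{d+1}$. Its mean length is at most

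$$m+1+\sum_{\ell=2}^d\frac{t_\ell+1}{t_2\cdots t_\ell}\le m+5 .$$

Let $n\le t_{d+1}=\exp^{(d)}(m)$ and $M:=\lfloor n/(4(m+5))\rfloor$. The probability that one of the first $M$ cycles ends at $\dagger$ is at most $1/4$. By Markov's inequality, so is the probability that their total length is at least $n$. Counting stage $0$, with probability at least $1/2$ there are at least $M+1$ stages of cost $0$ among the first $n$. This proves the first bound.

For the second, take $n=\lceil(1-\alpha)^{-1}\rceil$ and use $\alpha^{n-1}\ge\alpha^{1/(1-\alpha)}\ge1/4$. ∎

EXAMPLE C. In the following three finite games $\zeta$ is constant.

(i) *The pathwise bound* (3) *may fail.* The state is a fixed bit. At each stage the opponent, who receives no signals, guesses it, and a correct guess costs $1$. Then $j^*=1/2$. Alternating the guess over rapidly growing blocks gives $\limsup S_n/n=1$ against every pair.

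(ii) *No algorithm approximates $j^*$.* Take a probabilistic automaton with rational transitions, and let $v$ be the supremum of the acceptance probabilities of finite words. It is undecidable whether $v>2/3$ or $v\le1/3$, given that one of these holds [Madani *et al.* (2003)].

The controller has one action, and the opponent receives no signals. The opponent chooses a letter, *stop* or *reset*. Stop sends the accepting states to a new state $1$ and the other states of the automaton to a new state $0$. Letters and stop leave $0$ and $1$ fixed. Reset sends every state to the initial state. The cost is $1$ in state $1$ and $0$ elsewhere.

By playing reset, a word and then stop forever, the opponent shows that $j^*\ge v$. From the initial state the expected cost of each stage is at most $v$. Hence $j^*=v$.

(iii) *It may happen that no $G(x)$ has a uniform value.* Ziliotto (2016) gives a finite game $G_0$ with public actions and signals whose normalized discounted values $v_\alpha$, at a commonly known state $s_0$, diverge as $\alpha\uparrow1$. Scale its costs to $[0,1]$. Add to its state three bits on which no signal depends: a password $w$, and a bit $\beta_i$ for each player $i$.

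At each stage, each player chooses an action of $G_0$, announces a value for his own bit, and may *challenge* by naming a value for $w$. These choices are public. The cost is that of $G_0$, plus $4$ if the controller's announcement is wrong, plus $4$ if the opponent's is right.

Without a challenge, the bits stay fixed and $G_0$ proceeds. After a challenge, $G_0$ restarts at $s_0$ and $w$ is redrawn uniformly. In addition, $\beta_i$ is redrawn uniformly for each challenger $i$ who named the wrong password.

From any commonly known state, either player can act as follows. He challenges correctly at stage $0$ and never again. He always announces his bit correctly, and he plays optimally in the discounted game $G_0$ after each restart.

Suppose the other player challenges at some stage $t\ge1$. With probability $1/2$ he names the wrong password, so each of his later announcements is wrong with conditional probability at least $1/4$. He therefore loses at least $1$ per later stage in expectation, and gains at most $1$ per stage in $G_0$. Such challenges do not pay. The normalized discounted value at every state is thus $4+v_\alpha+O(1-\alpha)$. It diverges, which excludes a uniform value.

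**5. Proof of Theorem 3.3.** Assumptions 2.1 and 3.1 are in force throughout this section.

LEMMA 5.1. *If $g\ge0$ is lower semicontinuous and $\tau$ is pure, then $(x,\delta)\mapsto E_x^{\delta,\tau}g(x_t,a_t,b_t)$ is lower semicontinuous for each $t$.*

*Proof.* By monotone convergence we may assume that $g$ is bounded. Denote the function by $F_t^\tau$. Each level set of $\zeta$ is open and closed. On it, $\tau$ has a fixed first action $b$, and a pure continuation $\tau^z$ after each signal $z$. There $F_0^\tau(x,\delta)=\sum_a\delta(a)g(x,a,b)$, and

$$F_t^\tau(x,\delta)=\sum_a\delta(a)\int F_{t-1}^{\tau^z}(x',\delta^{ay})\,Q(d(x',y,z)\,|\,x,a,b).$$

Integration against a weakly continuous kernel preserves joint lower semicontinuity of bounded functions [Bertsekas and Shreve (1978), Proposition 7.31]. The claim follows by induction. ∎

LEMMA 5.2. *For every pair $\pi$ and all integers $T,n\ge0$,*

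$$L_{T+n}(\pi)\ge L_T(\pi)+u_n,\qquad V_\alpha(\pi)\ge\alpha^T\big(L_T(\pi)+m_\alpha\big). \tag{4}$$

*Proof.* Fix $\tau$. Let $\pi'$ be the law of $(x_T,\delta^{h_T})$ under $P^{\pi,\tau}$, where $h_T$ is the controller's word at time $T$. Suppose the opponent follows $\tau$ for $T$ stages and then starts a strategy $\tau'$ afresh. The play from time $T$ on then has law $P^{\pi',\tau'}$. Take the supremum over $\tau'$, use $L_n(\pi')\ge u_n$ and $V_\alpha(\pi')\ge m_\alpha$, and then take the supremum over $\tau$. ∎

This step is the reason for allowing the policy to be correlated with the initial state: the continuation of a pair is again a pair.

LEMMA 5.3. *Let $\varrho<\infty$, and let $\pi_i$ be pairs with $\limsup_iL_T(\pi_i)\le T\varrho$ for every $T$. Then some pair $\pi$ satisfies $L_T(\pi)\le T\varrho$ for every $T$. In particular, $j^*\le\varrho$.*

*Proof.* We have $\pi_i(\mathbf X_r^c\times\Delta)\le L_1(\pi_i)/r$, and $\Delta$ is compact. After finitely many terms are dropped, the sequence is therefore tight. By Prokhorov's theorem a subsequence converges weakly to a pair $\pi$. Lemma 5.1 gives $E^{\pi,\tau}S_T\le T\varrho$ for every pure $\tau$, and hence for every $\tau$. ∎

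*Proof of Theorem* 3.3(a), (b). We use the identity

$$\sum_{t\ge0}\alpha^tC(x_t,a_t,b_t)=(1-\alpha)\sum_{n\ge1}\alpha^{n-1}S_n. \tag{5}$$

It shows that $m_\alpha<\infty$ and $\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha\le j^*$.

Let $\varrho:=\liminf_{\alpha\uparrow1}(1-\alpha)m_\alpha$, attained along $\alpha_i\uparrow1$. Choose $\pi_i$ with $V_{\alpha_i}(\pi_i)\le m_{\alpha_i}+1/i$. By (4),

$$\alpha_i^TL_T(\pi_i)\le(1-\alpha_i^T)m_{\alpha_i}+1/i\longrightarrow T\varrho .$$

Lemma 5.3 gives a pair $\pi^*$ with $L_T(\pi^*)\le T\varrho$ for all $T$. Hence $\varrho=j^*$. This proves (a) and the discounted limit in (1). The two inequalities in (b) follow from (a) and (5).

Finally, suppose that $\liminf u_n/n<\varrho'<j^*$. Then $u_n-n\varrho'$ is unbounded below, so it reaches a new minimum for infinitely many $n$. For these $n$ we have $u_n-u_{n-T}\le T\varrho'$ for all $T\le n$. Choose $\pi_n$ with $L_n(\pi_n)\le u_n+1/n$. By (4), $L_T(\pi_n)\le T\varrho'+1/n$. Lemma 5.3 now gives $j^*\le\varrho'$, a contradiction. ∎

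LEMMA 5.4. *For each $\varepsilon>0$ there are positive integers $n,r$ and a strategy $\tau$ such that*

$$F_r(x,\delta):=E_x^{\delta,\tau}\sum_{t<n}\min\{C(x_t,a_t,b_t),r\}>n(j^*-\varepsilon)\qquad\text{for all }x,\delta .$$

*Proof.* By (1), choose $n$ and $\theta\in(0,1)$ with $(1-\theta)u_n>n(j^*-\varepsilon)$. Let $\Gamma$ be the finite set of pure $n$-stage strategies, and put

$$D:=\{v\in\mathbb R^\Gamma:\text{ for some pair }\pi,\ v_\gamma\ge E^{\pi,\gamma}S_n\text{ for all }\gamma\in\Gamma\}.$$

This set is nonempty and convex, and it misses the open convex set $\{v:\max_\gamma v_\gamma<u_n\}$. Separation yields a probability vector $\lambda$ with $\lambda\cdot v\ge u_n$ on $D$.

Let $\tau$ mix $\lambda$ and the uniform law on $\Gamma$ with weights $1-\theta$ and $\theta$. Then $E_x^{\delta,\tau}S_n\ge(1-\theta)u_n$ for all $x,\delta$. Indeed, either the vector $(E_x^{\delta,\gamma}S_n)_\gamma$ lies in $D$, or one of its entries is infinite.

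By Lemma 5.1 and monotone convergence, the sets $\{F_r>n(j^*-\varepsilon)\}$ are open and increase to $\mathbf X\times\Delta$. For large $r$ they contain the compact set $\mathbf X_{u_n}\times\Delta$. Outside this set, the first stage alone gives $F_r\ge u_n$ once $r\ge u_n$. ∎

REMARK 5.5. Given positive integers $n_i,r_i$, choose a nondecreasing sequence $i(m)\to\infty$ so slowly that $n_{i(m)}r_{i(m)}=O(m^{1/4})$. Put $t_M:=\sum_{m\le M}n_{i(m)}$. Then $t_M\ge M$ and $t_{M+1}/t_M\to1$. If $W_m\in[0,n_{i(m)}r_{i(m)}]$ is adapted to a filtration $(\mathcal F_m)$, then

$$\frac1{t_M}\sum_{m\le M}\big(W_m-E[W_m\,|\,\mathcal F_{m-1}]\big)\to0\quad\text{almost surely.} \tag{6}$$

This is the strong law for martingales [Hall and Heyde (1980), Theorem 2.18], which applies because $\sum m^{-2}EW_m^2<\infty$.

*Proof of Theorem* 3.3(c). Take $n_i,r_i,\tau_i$ from Lemma 5.4 with $\varepsilon=1/i$. Let $\tau^*$ play a fresh independent copy of $\tau_{i(m)}$ on the $m$th block $[t_{m-1},t_m)$. Let $W_m$ be the sum of the costs in this block, each truncated at $r_{i(m)}$. Let $\mathcal F_m$ be generated by $\delta$ and the play up to $x_{t_m}$.

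Given $\mathcal F_{m-1}$, the block starts from a definite state with a definite continuation policy. Hence, for every pair,

$$E[W_m\,|\,\mathcal F_{m-1}]\ge n_{i(m)}\big(j^*-1/i(m)\big).$$

For $t_M\le n<t_{M+1}$ we have $S_n\ge\sum_{m\le M}W_m$. Taking expectations gives the first assertion, and (6) gives (2). ∎

**6. Proof of Theorems 3.5 and 3.6.** Assumption 3.4 is now in force. Since the opponent sees everything, his best reply to a policy is given by dynamic programming:

$$L_n(\delta,x)=\max_b\sum_a\delta(a)\Big[C(x,a,b)+\sum_{x',y}q(x',y\,|\,x,a,b)\,L_{n-1}(\delta^{ay},x')\Big]. \tag{7}$$

He also sees $x_0$, and every mixture of policies is equivalent to a single policy [Kuhn (1953)]. Therefore

$$u_n=\min_{x,\delta}L_n(\delta,x). \tag{8}$$

For $U\subset\mathbf X$ define

$$U^{ay}:=\{x':q(x',y\,|\,x,a,b)>0\text{ for some }x\in U,\ b\in\mathbf B\},$$

and define $U^h$ for words $h$ by iteration. If $x_0\in U$, then $x_t\in U^{h_t}$ almost surely, whatever the players do. A word is *$\delta$-admissible* if each of its actions has positive probability under $\delta$, given the preceding part of the word.

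A family $\mathcal U$ of subsets of $\mathbf X$ is called *viable* if:

- it has a nonempty member and is closed under taking subsets;
- for each $U\in\mathcal U$ there is an action $a$ with $U^{ay}\in\mathcal U$ for all $y$.

For $U$ in a viable family $\mathcal U$, let $\Delta(\mathcal U,U)$ be the set of policies $\delta$ such that $U^h\in\mathcal U$ for every $\delta$-admissible word $h$. This set is nonempty and compact, and it grows as $U$ shrinks. Put

$$u_n(\mathcal U):=\min\{L_n(\delta,x):\{x\}\in\mathcal U,\ \delta\in\Delta(\mathcal U,\{x\})\}.$$

By (8), this equals $u_n$ when $\mathcal U$ is the family of all subsets.

If $\delta\in\Delta(\mathcal U,U)$ and $h$ is $\delta$-admissible, then $\delta^h\in\Delta(\mathcal U,U^h)$. Thus

$$L_n(\delta^h,x')\ge u_n(\mathcal U)\qquad\text{for all }x'\in U^h\text{ and all }n. \tag{9}$$

Let the opponent play a best reply for $T$ stages, and then a best reply for the remaining stages. By (9) we obtain, for $\delta\in\Delta(\mathcal U,U)$,

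$$L_n(\delta,x)\ge L_T(\delta,x)+u_{n-T}(\mathcal U),\qquad x\in U,\ T\le n. \tag{10}$$

We say that $\mathcal U$ *certifies $\varrho$ with length $n$* if each $U\in\mathcal U$ has a policy $\delta_U\in\Delta(\mathcal U,U)$ with $L_n(\delta_U,x)\le n\varrho$ for all $x\in U$.

LEMMA 6.1. *Let a viable family $\mathcal U$ certify $\varrho$ with length $n$, and let $U_0\in\mathcal U$. There is a block policy $\delta$ of length $n$ such that, for all $x\in U_0$ and all $\tau$, we have $J(\delta,x)\le\varrho$, and $\limsup_tS_t/t\le\varrho$ holds $P_x^{\delta,\tau}$-almost surely. In particular, $j^*\le\varrho$.*

*Proof.* The controller keeps a set $U$, initially $U_0$. He follows $\delta_U$ for $n$ stages, replaces $U$ by $U^h$, where $h$ is the word just observed, and repeats. At the start of every block, $U$ belongs to $\mathcal U$ and contains the current state. So every block has conditional expected cost at most $n\varrho$. The claims follow by summation and the strong law for bounded martingale differences. ∎

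The next lemma says that a low cost over a long horizon either yields a certificate, or passes to a strictly smaller viable family over a much shorter horizon. Put $K:=2^k-1$.

LEMMA 6.2. *Let $0<\eta\le1$, let $w\ge2|\mathbf A|/(p\eta)$ and $T\ge1$ be integers, and put $N:=(wT)^{T+K}$. Suppose that $\mathcal U$ is viable and $u_N(\mathcal U)\le N\varrho$. Then at least one of the following holds:*

(i) *$\mathcal U$ certifies $\varrho+\eta$ with some length $n\le N$;*

(ii) *some viable family $\mathcal V\subsetneq\mathcal U$ satisfies $u_T(\mathcal V)\le T(\varrho+2\eta)$.*

*Proof.* Write $\bar u_n:=u_n(\mathcal U)$, $\kappa:=\eta/(T|\mathbf A|)$ and $\Lambda:=wT$. Then $\Lambda\ge2/(\kappa p)$.

PART 1: *Choice of the horizon.* Among the multiples of $T$ in $[0,N]$, let $n$ minimize $\bar u_n-n(\varrho+\eta)$. Comparison with $N$ shows that the minimum is at most $-N\eta$. In particular $n\ge T$, so we may also compare with $n-T$. This gives

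$$\bar u_n+N\eta\le n(\varrho+\eta),\qquad \bar u_n-\bar u_{n-T}\le T(\varrho+\eta). \tag{11}$$

For nonempty $U\in\mathcal U$ and $\delta\in\Delta(\mathcal U,U)$, define the *excess*

$$e(\delta,U):=1+\max_{x\in U}L_n(\delta,x)-\bar u_n .$$

It is at least $1$ by (9). Put $e(\delta,\emptyset):=1$, and let $e(U)$ be the minimum of $e(\delta,U)$ over $\Delta(\mathcal U,U)$. Then $e(U)$ is nondecreasing in $U$.

PART 2: *Growth of the excess in one stage.* We claim that, for $\delta\in\Delta(\mathcal U,U)$,

$$\delta(a)\ge\kappa\quad\Longrightarrow\quad e(\delta^{ay},U^{ay})\le\Lambda\,e(\delta,U)\ \text{ for all }y. \tag{12}$$

This is trivial if $U^{ay}$ is empty. Otherwise take $x'\in U^{ay}$, and choose $x\in U$ and $b$ with $q(x',y\,|\,x,a,b)\ge p$. Use this $b$ in (7), together with $C\ge0$ and $L_{n-1}\ge L_n-1$. By (9), every continuation of positive weight has $L_n\ge\bar u_n$. The continuation indexed by $(a,y,x')$ has weight at least $\kappa p$. Hence

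$$L_n(\delta,x)\ge\bar u_n-1+\kappa p\,\big(L_n(\delta^{ay},x')-\bar u_n\big).$$

It follows that $e(\delta^{ay},U^{ay})\le1+e(\delta,U)/(\kappa p)\le\Lambda e(\delta,U)$, which is (12).

PART 3: *A gap among the excesses.* Let $(\bar x,\bar\delta)$ attain $\bar u_n$, so that $e(\{\bar x\})=e(\bar\delta,\{\bar x\})=1$. At most $K-1$ sets therefore have excess greater than $1$. Consequently one of the $K$ intervals

$$(\Lambda^{T+i},\Lambda^{T+i+1}],\qquad 0\le i<K,$$

contains none of the numbers $e(U)$. Let $\theta$ be its left endpoint. Since $\Lambda\eta\ge1$,

$$\Lambda^T\le\theta\le\Lambda^{T+K-1}\le N\eta. \tag{13}$$

Define $\mathcal V:=\{U\in\mathcal U:e(U)\le\theta\}$. It contains $\{\bar x\}$ and is closed under taking subsets.

Given $U\in\mathcal V$, take $\delta$ attaining $e(U)$, and an action $a$ with $\delta(a)\ge1/|\mathbf A|\ge\kappa$. By (12), $e(U^{ay})\le\Lambda\theta$ for all $y$. The gap then forces $e(U^{ay})\le\theta$. Thus $\mathcal V$ is viable.

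If $\mathcal V=\mathcal U$, each $U\in\mathcal U$ has a policy in $\Delta(\mathcal U,U)$ whose $n$-stage cost on $U$ is at most $\bar u_n+\theta$. By (11) and (13) this is at most $n(\varrho+\eta)$, so (i) holds.

PART 4: *Descent.* Suppose that $\mathcal V\ne\mathcal U$. We define a policy $\delta'$ as follows.

At a word $h$ of length less than $T$, take $\bar\delta(\cdot\,|\,h)$ and move the mass of all actions of probability below $\kappa$ to a most likely action. A $\delta'$-admissible word $h$ of length at most $T$ then uses only actions to which $\bar\delta$ gives probability at least $\kappa$. Iterating (12) gives $e(\{\bar x\}^h)\le\Lambda^T\le\theta$, so $\{\bar x\}^h\in\mathcal V$.

From time $T$ on, let $\delta'$ use actions that keep $\{\bar x\}^h$ in $\mathcal V$. These exist by viability. Then $\delta'\in\Delta(\mathcal V,\{\bar x\})$.

At each of the first $T$ stages we moved a mass of at most $|\mathbf A|\kappa=\eta/T$. Against any strategy, the plays under $\delta'$ and $\bar\delta$ can therefore be coupled to agree for $T$ stages with probability at least $1-\eta$. Using $0\le S_T\le T$, (10) and (11), we obtain

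$$u_T(\mathcal V)\le L_T(\delta',\bar x)\le L_T(\bar\delta,\bar x)+T\eta\le\bar u_n-\bar u_{n-T}+T\eta\le T(\varrho+2\eta).$$

This is (ii). ∎

*Proof of Theorem* 3.6. Put

$$\eta:=\frac{\varepsilon}{2K},\qquad w:=\Big\lceil\frac{4K|\mathbf A|}{p\varepsilon}\Big\rceil,\qquad N_0:=1,\qquad N_{i+1}:=(wN_i)^{N_i+K},$$

and let $N:=N_K$. Apply Lemma 6.2 to the family of all subsets, with $\varrho=u_N/N$ and $T=N_{K-1}$. Each time (ii) occurs, apply the lemma to the new family, with $\varrho$ increased by $2\eta$ and the next smaller $N_i$ as $T$.

The first family has $K$ nonempty members. Each occurrence of (ii) removes at least one of them and leaves at least one. So (i) occurs within $K$ applications, and

$$\text{some viable family certifies }u_N/N+\varepsilon\text{ with length at most }N. \tag{14}$$

By Lemma 6.1 and Theorem 3.3(b),

$$j^*-\varepsilon\le u_N/N\le j^*. \tag{15}$$

To estimate $N$, put $s_i:=wN_i$. Since $w\ge4K$, we have $s_i\ge\max\{4,N_i+K+1\}$. Hence $s_{i+1}=ws_i^{N_i+K}\le s_i^{s_i}$. For $s\ge4$ we have $s^2\le2^s$, so $s_0^2\le2^w$ and $s_{i+1}^2\le2^{s_i^2}$. As $1/\varepsilon\le w\le2^{k+2}|\mathbf A|/(p\varepsilon)$, it follows that

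$$N/\varepsilon\le s_K\le\exp^{(K+1)}(w)\le N(\varepsilon). \tag{16}$$

Part (b) follows from (14)–(16) and Lemma 6.1.

The number $u_N$ is the value of a finite matrix game. A row is a state together with a nonrandomized $N$-stage policy, and a column is a pure $N$-stage strategy. For rational data this value is computed by linear programming. Thus (15) proves (c).

Let the opponent play independent copies of an optimal mixed column in successive blocks of $N$ stages. Each block then has conditional expected cost at least $u_N$. Against every pair, and for every $n$,

$$ES_n\ge\lfloor n/N\rfloor u_N\ge n(j^*-\varepsilon)-N. \tag{17}$$

Hence $u_n/n\ge j^*-\varepsilon-N/n$. By (5), also $(1-\alpha)m_\alpha\ge j^*-\varepsilon-(1-\alpha)N$. Together with (16) and Theorem 3.3(b), this proves (a). ∎

*Proof of Theorem* 3.5. By (14) and (15), for every $\varepsilon>0$ some viable family certifies $j^*+\varepsilon$. There are only finitely many families. Hence a single viable family $\mathcal U$ certifies $j^*+1/i$, with some length $n_i$, for every $i\geq1$. Choose $x^*$ with $\{x^*\}\in\mathcal U$.

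(a) Take $i(m)$ as in Remark 5.5, with $r_i=1$. Let $\delta^*$ proceed as in Lemma 6.1 from $U_0=\{x^*\}$, using the certificate with index $i(m)$ in the $m$th block. This is possible because all the certificates keep the current set in the same family $\mathcal U$.

Against every $\tau$, the cost $W_m$ of the $m$th block satisfies

$$E[W_m\,|\,\mathcal F_{m-1}]\le n_{i(m)}\big(j^*+1/i(m)\big).$$

Summation and $t_{M+1}/t_M\to1$ give $J(\delta^*,x^*)\le j^*$, and (6) gives (3). The strategy $\tau^*$ of Theorem 3.3(c) completes the proof that $G(x^*)$ has the uniform value $j^*$.

(b) The controller uses Lemma 6.1 with $\mathcal U$ and $U_0=\{x^*\}$. The opponent uses the strategy in (17). It remembers only the current column and the observations made in the current block.

(c) The condition is clearly necessary. If it holds, then for each $i$ there are $\delta$ and $n_i$ with $L_{n_i}(\delta,x)\le n_i(j^*+1/i)$ for all $x$. So the family of all subsets certifies $j^*+1/i$ for every $i$. The construction in (a), started from $U_0=\mathbf X$, then works from every state. ∎
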